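\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{hyperref}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{example}[theorem]{Example}
\newtheorem{result}[theorem]{Result}
\newcommand{\E}{\mathbb{E}}

\title{An Ordinal Approximation of EFX for Indivisible Chores \\ with Arbitrary Monotone Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For indivisible chores with general monotone costs, no multiplicative approximation of envy-freeness up to any item (EFX) can be guaranteed. We show that an ordinal approximation is nevertheless always possible. For $n$ agents with arbitrary monotone costs and any number of chores, there is a complete allocation in which every agent either receives at most one chore or can divide her bundle into $O(\log n)$ parts, none of which she finds more costly than the bundle of any other agent. All but five of the parts are single chores. In particular, this one allocation is $O(\log n)$-EFX for every profile of subadditive cost functions that represents the agents' preferences. The proof is existential. It combines a fixed-point construction of a random allocation with the matching procedure that Kobayashi, Mahara, and Sakamoto developed for at most $2n$ chores. We also show that two parts suffice, and that this is optimal, when there are at most $2n$ chores or when all agents but one rank the single chores in the same order.
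\end{abstract}

\section{Introduction}
Discrete fair division asks how a set $M$ of $m$ indivisible items should be shared among a set $N=\{1,\ldots,n\}$ of agents. When the items are {\it chores}, agent $i$ is described by a cost function $c_i:2^M\to\mathbb{R}_{\ge 0}$, and every chore must be assigned. The most general assumption usually made is monotonicity: an additional chore never makes a bundle cheaper. This allows tasks that are easier to do together as well as tasks that interfere with each other.

Since envy cannot always be avoided, much of the literature concerns its relaxations. A central one is {\it envy-freeness up to any item} (EFX)~\cite{CKM19}. An allocation $(A_1,\ldots,A_n)$ of chores is {\it $\alpha$-EFX} if $c_i(A_i\setminus\{e\})\le\alpha\cdot c_i(A_j)$ for all agents $i,j$ and all $e\in A_i$. It is EFX if this holds with $\alpha=1$.

\paragraph{EFX for additive costs}
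Kobayashi, Mahara, and Sakamoto~\cite{KMS23} used matchings between agents and bundles to obtain EFX allocations in several cases, including $m\le 2n$. He and Tao~\cite{HT26} showed that some restriction is necessary: for every $n\ge4$, there is an additive instance with no EFX allocation. Approximate solutions do exist. Zhou and Wu~\cite{ZW24} obtained the factor $O(n^2)$, Garg, Murhekar, and Qin~\cite{GMQ25} reduced it to $4$, and Garg and Murhekar~\cite{GM26} reduced it to $2$. The factor $3+\varepsilon$ is achievable in polynomial time~\cite{QFL26}. The proofs in~\cite{GMQ25,GM26} rely on market prices, and hence on additivity.

\paragraph{EFX beyond additive costs}
For subadditive costs, Afshinmehr et al.~\cite{AADM24} obtained $2$-EFX allocations for three agents. Tao et al.~\cite{TWYZ25} obtained the same factor for any number of agents with binary submodular costs. Christoforidis~\cite{C26} showed that no factor below $2$ can be guaranteed for binary XOS costs. For general monotone costs, the approximation question has a negative answer: Christoforidis and Santorinaios~\cite{CS24} ruled out every finite factor, already with three agents and six chores.

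This last result exploits a difference between EFX and $\alpha$-EFX. The former depends only on how the agents rank bundles. The latter depends on the numerical scale, and by stretching the scale one can turn any violation of EFX into an arbitrarily large one. It is therefore natural to measure the distance from EFX by comparisons alone. We replace ``at most $k$ times as costly as $A_j$'' by ``divisible into $k$ parts, each at most as costly as $A_j$''. Formally, we call an allocation {\it ordinally $k$-EFX} if, for every agent $i$ and every $e\in A_i$, the set $A_i\setminus\{e\}$ is a union of at most $k$ sets $S$ satisfying
\[
c_i(S)\le\min_{j\ne i}c_i(A_j).
\]
For $k=1$ this is exactly EFX, and for subadditive costs it implies $k$-EFX. We ask whether some $k$ that does not depend on the number of chores works for all monotone costs, and how small it can be.

\subsection{Our Results}
Our main result answers the first question positively, with a logarithmic bound.

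\begin{result}[Theorem~\ref{thm:main}]\label{res:1}
For any $n\ge2$ agents with monotone cost functions and any number of chores, there exists an ordinally $O(\log n)$-EFX allocation.
\end{result}

We prove somewhat more. An agent who receives two or more chores does not need to remove any of them: her entire bundle consists of at most five sets and $O(\log n)$ single chores, each of which she weakly prefers to every other agent's bundle. Because the guarantee uses only comparisons, it holds on all numerical scales at once.

\begin{result}[Corollary~\ref{cor:sub}]\label{res:2}
Given the monotone preferences of $n\ge 2$ agents over bundles, there exists one allocation that is $O(\log n)$-EFX for every profile of subadditive cost functions representing these preferences.
\end{result}

In two of the settings considered in~\cite{KMS23}, the logarithm can be removed. This is a direct adaptation of the arguments given there.

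\begin{result}[Theorem~\ref{thm:two}]\label{res:3}
For monotone cost functions, there exists an ordinally $2$-EFX allocation when $m\le2n$ or when $n-1$ agents rank the single chores in the same order. In both cases, $2$ cannot be replaced by $1$.
\end{result}

We do not know whether a constant suffices in Result~\ref{res:1}; the best lower bound we have is $2$. The proof uses Brouwer's fixed-point theorem and does not give a polynomial-time algorithm. We also make no claim that the factor in Result~\ref{res:2} is the best one for a single, known cost profile. For additive costs it is weaker than the factor $2$ of~\cite{GM26}.

\subsection{Related Work}

\paragraph{General monotone preferences}
Envy-freeness up to {\it one} chore (EF1) can be achieved for all monotone costs~\cite{BSV21}, even with bundles that are connected on a path~\cite{SL26}. EF1 places no bound on the removed chore, so it does not imply ordinal $k$-EFX for any $k$. For goods, the counterpart of our question is settled by the theorem of Chaudhury et al.~\cite{CKMS21}. They find a partial EFX allocation in which nobody envies the unallocated goods, and giving these goods to an unenvied agent yields a guarantee with two parts. Ordinal relaxations are also familiar for share-based fairness~\cite{B11}. In particular, Babichenko et al.~\cite{BFHN24} define shares through quantiles of a random bundle. Our proof uses thresholds of a similar kind, but the distribution of the random bundle is chosen together with the thresholds.

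\paragraph{Techniques}
The last step of our construction, Lemma~\ref{lem:complete}, is the matching procedure of~\cite[Section~3]{KMS23}, with a reserved set in place of each reserved chore. For additive costs, this extension appears as the chore-swap method of~\cite{GMQ25,GM26}. There, the input to the procedure comes from a market equilibrium or from Mahara's fixed-point proof of the existence of EF1 and Pareto optimal allocations~\cite{M25}. Our contribution is a way to produce the input with no assumption beyond monotonicity. For the rounding we use a concentration inequality of Talagrand~\cite{T95}.

\subsection{Organization}
Section~\ref{sec:pre} fixes the notation and presents the matching procedure and the concentration inequality. Section~\ref{sec:main} proves Results~\ref{res:1} and~\ref{res:2}. Section~\ref{sec:two} proves Result~\ref{res:3}.

\section{Preliminaries}\label{sec:pre}
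Throughout, $n\ge2$ and $[k]=\{1,\ldots,k\}$. Every cost function is {\it normalized}, $c_i(\emptyset)=0$, and {\it monotone}, $c_i(S)\le c_i(T)$ for $S\subseteq T$. It is {\it subadditive} if $c_i(S\cup T)\le c_i(S)+c_i(T)$ for all $S,T$; we assume this only where stated. We write $c_i(e)$ for $c_i(\{e\})$ and $a^+$ for $\max\{a,0\}$. An {\it allocation} is a partition $(A_1,\ldots,A_n)$ of all of $M$, where bundles may be empty.

\begin{observation}\label{ob:ordinal}
Let $A$ be ordinally $k$-EFX for $c_1,\ldots,c_n$. Let $c'_1,\ldots,c'_n$ be subadditive cost functions such that $c_i(S)\le c_i(T)$ implies $c'_i(S)\le c'_i(T)$. Then $A$ is $k$-EFX for $c'_1,\ldots,c'_n$.
\end{observation}
\begin{proof}
For $j\ne i$, each of the at most $k$ parts of $A_i\setminus\{e\}$ has $c'_i$-cost at most $c'_i(A_j)$. The claim follows by subadditivity.
\end{proof}

There is no implication in the other direction, even with a loss in $k$.

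\begin{example}\label{ex:max}
Let $\eta>0$. Consider two agents with the same subadditive cost $c(S)=\max_{e\in S}v_e$ for $S\neq\emptyset$, where the $v_e$ are distinct numbers in $[1,1+\eta]$. Every allocation with two nonempty bundles is $(1+\eta)$-EFX. In contrast, for any $k$, an allocation is ordinally $k$-EFX only if the agent with the most costly chore receives nothing else.
\end{example}

Thus some agents may have to receive a single chore. Such a small bundle in turn restricts what everyone else can receive, unless all of them find that chore costly. This is the main difficulty.

\paragraph{The matching procedure}
Suppose that every agent $i$ has a threshold $\tau_i$ and a reserved set $P_i$, and that at most $n$ further chores remain, each costing every agent at least her threshold. Algorithm~\ref{alg:complete} combines them into an allocation. As in~\cite{KMS23}, it keeps $n$ bundles, which only grow, and a perfect matching that says who holds which bundle.

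\begin{algorithm}[htb]
\caption{Adding the reserved sets}
\label{alg:complete}
\begin{algorithmic}[1]
\Require a partition of $M$ into $P_1,\ldots,P_n$ and $F=\{e_1,\ldots,e_l\}$, where $0\le l\le n$.
\State Set $D_u\leftarrow\{e_u\}$ for $u\le l$ and $D_u\leftarrow P_u$ for $l<u\le n$. Agent $u$ holds $D_u$.
\For{$i=1,\ldots,l$}
  \State Choose $u\in[n]$ minimizing $c_i(D_u)$.
  \State $D_u\leftarrow D_u\cup P_i$
  \State If another agent holds $D_u$, then she and agent $i$ exchange their bundles.
\EndFor
\State \Return the allocation that gives each agent the bundle she holds.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:complete}
Let $F,P_1,\ldots,P_n$ partition $M$, where $l=|F|\le n$. Suppose that $\tau_1,\ldots,\tau_n$ satisfy
\begin{enumerate}
\item[(i)] $c_i(e)\ge\tau_i$ for all $i\in N$ and $e\in F$, and
\item[(ii)] $c_i(P_j)\ge\tau_i$ for all $j>l$ and $i\ne j$.
\end{enumerate}
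Then, in the output $A$ of Algorithm~\ref{alg:complete}, every agent $i$ has either $|A_i|=1$ or $A_i=P_i\cup Y_i$ for a set $Y_i$ such that
\[
\max\{\tau_i,\,c_i(Y_i)\}\le\min_{j\ne i}c_i(A_j).
\]
\end{lemma}
\begin{proof}
We say that the other agent in line 5 is {\it displaced}. Just before round $i$, each of the agents $i,\ldots,l$ holds a single chore. Indeed, this is true initially. If it is true before round $i$, then an agent displaced in that round receives the single chore of agent $i$, and the only other agent whose bundle changes is $i$. In particular, a displaced agent always receives a single chore.

Fix an agent $i$. If $i\le l$ and she is displaced after round $i$, or if $i>l$ and she is ever displaced, then $|A_i|=1$. Suppose that this does not happen. If $i\le l$, then $A_i=P_i\cup Y_i$, where $Y_i$ was her cheapest bundle at the start of round $i$. If $i>l$, then she still holds $D_i=P_i$, and we put $Y_i=\emptyset$. Since bundles only grow, $c_i(Y_i)\le c_i(A_j)$ for all $j$ in both cases. Moreover, every bundle held by another agent contains a chore of $F$ or a set $P_u$ with $u>l$ and $u\ne i$. By (i) and (ii), it costs agent $i$ at least $\tau_i$.
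\end{proof}

\paragraph{Random sets}
For $x\in[0,1]^M$, let $R(x)$ be the random set that contains each chore $e$ independently with probability $x_e$. We use Talagrand's inequality on control by two points~\cite[Theorem~3.1.1, with $q=2$]{T95}. It states that, for an event $\mathcal{A}$ of positive probability in a product space $\Omega^M$ and
\[
d(\omega)=\min_{\omega',\omega''\in\mathcal{A}}\bigl|\{e\in M:\omega_e\notin\{\omega'_e,\omega''_e\}\}\bigr|,
\]
we have $\Pr[d(\omega)\ge r]\le 2^{-r}\Pr[\mathcal{A}]^{-2}$. Taking $\Omega=[0,1]$ with the uniform measure and $R(x)=\{e:\omega_e<x_e\}$ gives the following form.

\begin{lemma}[Talagrand~\cite{T95}]\label{lem:talagrand}
Let $\mathcal{C}\subseteq2^M$ satisfy $\Pr[R(x)\in\mathcal{C}]\ge\varepsilon>0$, and let $r$ be a positive integer. With probability at least $1-2^{-r}\varepsilon^{-2}$, there exist $S,S'\in\mathcal{C}$ with $|R(x)\setminus(S\cup S')|<r$.
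\end{lemma}

\section{Existence for Arbitrary Monotone Costs}\label{sec:main}
In this section, we set
\[
K=\lceil4\ln(n+1)\rceil\qquad\text{and}\qquad\varepsilon=\exp(-2K),
\]
and prove the following theorem.

\begin{theorem}\label{thm:main}
For any monotone cost functions, there exists an allocation $A$ in which every bundle $A_i$ with $|A_i|\ge2$ is a union of at most five sets and at most $14K$ single chores, each of which costs agent $i$ at most $\min_{j\ne i}c_i(A_j)$. In particular, $A$ is ordinally $(14K+5)$-EFX.
\end{theorem}

We may assume that $m\ge n(K+2)$. Otherwise, add dummy chores that do not change the cost of any set, and delete them from the resulting allocation.

\paragraph{Overview}
We give every agent a threshold and a weight. Each chore is assigned at random to one of the agents for whom it lies below the threshold, with probabilities proportional to their weights. Chores that lie above everyone's threshold are left for Algorithm~\ref{alg:complete}.

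The key requirement is that the expected size of each bundle equals {\it its owner's weight plus $K$}. This forces a dichotomy for every pair $i,j$. Either $j$ expects $\Omega(K)$ chores that are individually above the threshold of $i$, or the bundle of $j$ stochastically dominates a random half of the bundle of $i$, apart from $O(K)$ chores in expectation. If the threshold of $i$ is a low enough quantile of the cost of this random half, then in both cases $i$ is unlikely to value the bundle of $j$ below her threshold. Lemma~\ref{lem:talagrand} shows that her own bundle still divides into few parts below that threshold. A fixed-point argument finds thresholds and weights with these properties, unless it finds $n$ chores that are costly for everyone, which serve the same purpose.

\paragraph{Thresholds}
We need thresholds that vary continuously. For each agent $i$, list the subsets of $M$ as $S_i^0,S_i^1,\ldots,S_i^L$, where $L=2^m-1$, in non-decreasing order of cost. Break ties by putting sets of smaller cardinality first, and otherwise arbitrarily. Then $S_i^0=\emptyset$, and every set comes after its proper subsets. For a parameter $\theta_i\in[0,L]$, define
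\[
\chi_i(S_i^r)=\min\{1,(\theta_i+1-r)^+\}\qquad\text{and}\qquad\tau_i=c_i\bigl(S_i^{\lceil\theta_i\rceil}\bigr).
\]
Thus $\chi_i$ is a continuous version of the indicator of lying below the threshold.

\begin{observation}\label{ob:chi}
The following hold for every agent $i$.
\begin{enumerate}
\item[(i)] $\chi_i(\emptyset)=1$, and $\chi_i(S)\ge\chi_i(T)$ whenever $S\subseteq T$.
\item[(ii)] If $\chi_i(S)>0$, then $c_i(S)\le\tau_i$. If $\chi_i(S)<1$, then $c_i(S)\ge\tau_i$.
\item[(iii)] At most one set $S$ satisfies $0<\chi_i(S)<1$.
\item[(iv)] If $\theta_i=0$, then $\chi_i(S)=0$ for all $S\ne\emptyset$. If $\theta_i=L$, then $\chi_i(S)=1$ for all $S$.
\end{enumerate}
\end{observation}
\begin{proof}
The value $\chi_i(S_i^r)$ is non-increasing in $r$. It is positive exactly when $r\le\lceil\theta_i\rceil$, and it is less than $1$ exactly when $r>\theta_i$. All four statements follow.
\end{proof}

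\paragraph{The random allocation}
Given $\theta\in[0,L]^N$ and weights $w_1,\ldots,w_n\ge1$, put
\[
\lambda_{ie}=\chi_i(\{e\}),\qquad
\mu_e=\frac{1}{\max\{1,\sum_{j\in N}w_j\lambda_{je}\}},\qquad
x_{ie}=w_i\lambda_{ie}\mu_e .
\]
The number $x_{ie}$ will be the probability that chore $e$ is reserved for agent $i$. Since all weights are at least $1$,
\begin{equation}\label{eq:cover}
\sum_{i\in N}x_{ie}\le1,\quad\text{with equality if $\lambda_{ie}=1$ for some $i$.}
\end{equation}
Writing $x_i=(x_{ie})_{e\in M}$, we further define
\[
s_i=\sum_{e\in M}x_{ie},\qquad t=m-\sum_{i\in N}s_i,\qquad f_i=\E\bigl[\chi_i(R(x_i/2))\bigr].
\]
Here $s_i$ is the expected number of chores reserved for $i$, and $t\ge0$ is the expected number of unreserved chores. The quantities $x_{ie}$, $s_i$, $t$, and $f_i$ are continuous in $(\theta,w)$.

\begin{lemma}\label{lem:fixed}
There exist $\theta\in[0,L]^N$ and $w_1,\ldots,w_n\ge1$ such that
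\begin{enumerate}
\item[(i)] $s_i=w_i+K$ for all $i\in N$,
\item[(ii)] $f_i\ge\varepsilon$ for all $i\in N$, and
\item[(iii)] either $t=n$, or $t<n$ and $f_i=\varepsilon$ for all $i\in N$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $T_0=m-n(K+2)\ge0$ and $T_1=T_0+n+1$. Let $\Delta=\{y\in\mathbb{R}^N_{\ge0}:\sum_iy_i=1\}$ and
\[
Z=[0,L]^N\times\Delta\times[T_0,T_1].
\]
To a point $(\theta,y,T)\in Z$ we associate the weights $w_i=1+Ty_i$. Then
\begin{equation}\label{eq:total}
\sum_{i\in N}(w_i+K)=m-n+(T-T_0).
\end{equation}
Put $f^*=\max_if_i$, and consider the continuous vector field
\[
g(\theta,y,T)=\bigl((w_i+K-s_i)_{i\in N},\ (f_i)_{i\in N},\ \varepsilon-f^*\bigr).
\]
By Brouwer's theorem, the map sending $z\in Z$ to the point of $Z$ nearest to $z+g(z)$ has a fixed point $z=(\theta,y,T)$. This point satisfies $\langle g(z),z'-z\rangle\le0$ for all $z'\in Z$. Considering each factor of $Z$ separately, we obtain the following.
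\begin{enumerate}
\item[(a)] If $s_i>w_i+K$, then $\theta_i=0$. If $s_i<w_i+K$, then $\theta_i=L$.
\item[(b)] If $y_i>0$, then $f_i=f^*$.
\item[(c)] If $f^*>\varepsilon$, then $T=T_0$. If $f^*<\varepsilon$, then $T=T_1$.
\end{enumerate}

Since $\theta_i=0$ implies $s_i=0$, (a) shows that $s_i\le w_i+K$ for all $i$. Suppose that the inequality is strict for some $i$. Then $\theta_i=L$, so $\chi_i$ is identically $1$. By (\ref{eq:cover}), we have $\sum_js_j=m$. On the other hand, $f^*=1>\varepsilon$, so $T=T_0$ by (c), and (\ref{eq:total}) gives $\sum_js_j\le m-n$. This contradiction proves (i).

By (i) and (\ref{eq:total}), $t=n-(T-T_0)$. Since $t\ge0$, we have $T<T_1$, and so $f^*\ge\varepsilon$ by (c). By (b), this proves (ii) for the agents with $y_i>0$. If $y_i=0$, then $s_i=K+1$. Using $\chi_i(\emptyset)=1$ and $1-a\ge\exp(-2a)$ for $a\in[0,1/2]$, we get
\[
f_i\ge\prod_{e\in M}(1-x_{ie}/2)\ge\exp(-K-1)\ge\varepsilon.
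\]
This proves (ii). Finally, if $T=T_0$, then $t=n$. Otherwise $t<n$, and (c) gives $f^*\le\varepsilon$. Together with (ii), this proves (iii).
\end{proof}

The next lemma is the dichotomy described in the overview.

\begin{lemma}\label{lem:compare}
Suppose that $s_i=w_i+K$, $s_j=w_j+K$, and $f_i=\varepsilon$. Then
\[
\Pr\bigl[c_i(R(x_j))<\tau_i\bigr]\le\exp(-K/2).
\]
\end{lemma}
\begin{proof}
Put
\[
p=\sum_{e\in M}\mu_e(\lambda_{ie}-\lambda_{je})^+\qquad\text{and}\qquad q=\sum_{e\in M}\mu_e(\lambda_{je}-\lambda_{ie})^+ .
\]
We have $\sum_e\mu_e\lambda_{ie}=s_i/w_i=1+K/w_i$, and similarly for $j$. Hence
\begin{equation}\label{eq:pq}
p-q=\frac{K}{w_i}-\frac{K}{w_j}.
\end{equation}

\begin{description}
\item[Case 1:] $w_jq\ge K/2$.

Let $W=\{e:\lambda_{je}>\lambda_{ie}\}$. Every $e\in W$ has $\lambda_{ie}<1$, and so $c_i(e)\ge\tau_i$ by Observation~\ref{ob:chi} (ii). By monotonicity, $c_i(R(x_j))<\tau_i$ is possible only if $R(x_j)$ misses $W$. Since $\sum_{e\in W}x_{je}\ge w_jq\ge K/2$, this has probability at most $\exp(-K/2)$.

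\item[Case 2:] $w_jq<K/2$.

By (\ref{eq:pq}), $0\le p<K/w_i-K/(2w_j)$. This gives both $w_j>w_i/2$ and $w_ip<K$. Let $a_e=x_{ie}/2$ and $b_e=\min\{a_e,x_{je}\}$. Then
\[
\sum_{e\in M}(a_e-b_e)=\sum_{e\in M}\mu_e\Bigl(\frac{w_i}{2}\lambda_{ie}-w_j\lambda_{je}\Bigr)^+\le\frac{w_i}{2}\,p<\frac K2 .
\]
We have $0\le b_e\le a_e\le1/2$, and the derivative of $-\ln(1-u)$ is at most $2$ on $[0,1/2]$. Therefore $1-a_e\ge(1-b_e)\exp(-2(a_e-b_e))$. For every $S\subseteq M$, it follows that
\[
\Pr[R(a)=S]=\prod_{e\in S}a_e\prod_{e\notin S}(1-a_e)\ge\exp(-K)\Pr[R(b)=S].
\]
By Observation~\ref{ob:chi}, $c_i(S)<\tau_i$ implies $\chi_i(S)=1$, and $\chi_i$ is non-increasing under inclusion. Since $b\le x_j$, we conclude that
\begin{align*}
\Pr\bigl[c_i(R(x_j))<\tau_i\bigr]
&\le\E[\chi_i(R(x_j))]\le\E[\chi_i(R(b))]\\
&\le\exp(K)\,\E[\chi_i(R(a))]=\exp(K)\,\varepsilon=\exp(-K).
\end{align*}
\end{description}
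In both cases the claimed bound holds.
\end{proof}

We now round the random allocation and pass it to Algorithm~\ref{alg:complete}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $\theta$ and $w$ as in Lemma~\ref{lem:fixed}. Label the chores independently as follows. For each $i\in N$ and $h\in\{1,2\}$, chore $e$ receives the label $(i,h)$ with probability $x_{ie}/2$, and with the remaining probability it receives no label. This is well defined by (\ref{eq:cover}). Let $B_i^h$ be the set of chores labeled $(i,h)$, and let $B_i=B_i^1\cup B_i^2$. The sets $B_1,\ldots,B_n$ are disjoint. Moreover, $B_i^h$ has the distribution of $R(x_i/2)$, and $B_i$ has the distribution of $R(x_i)$.

\medskip\noindent{\it Choosing an outcome.}
Let $\mathcal{C}_i=\{S\subseteq M:c_i(S)\le\tau_i\}$. By Observation~\ref{ob:chi} (ii) and Lemma~\ref{lem:fixed} (ii), we have $\Pr[B_i^h\in\mathcal{C}_i]\ge f_i\ge\varepsilon$. Consider the following two conditions.
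\begin{enumerate}
\item[(A)] For all $i$ and $h$, two members of $\mathcal{C}_i$ cover all but at most $7K-1$ chores of $B_i^h$.
\item[(B)] If $t<n$, then $c_i(B_j)\ge\tau_i$ for all $i\ne j$.
\end{enumerate}
By Lemma~\ref{lem:talagrand}, (A) fails for a given pair $(i,h)$ with probability at most $2^{-7K}\exp(4K)$. This is at most $\exp(-K/2)$, because $7\ln2>4.5$. By Lemma~\ref{lem:fixed} (i), (iii) and Lemma~\ref{lem:compare}, (B) fails for a given pair $(i,j)$ with probability at most $\exp(-K/2)$. The total failure probability is thus at most
\[
\bigl(2n+n(n-1)\bigr)\exp(-K/2)\le\frac{n(n+1)}{(n+1)^2}<1.
\]
Fix a labeling of positive probability that satisfies (A) and (B).

\medskip\noindent{\it Choosing the set $F$.}
Let
\[
H_0=\{e:\lambda_{ie}=0\text{ for all }i\}\qquad\text{and}\qquad H=\{e:\lambda_{ie}<1\text{ for all }i\}.
\]
In the sum $t=\sum_{e}(1-\sum_ix_{ie})$, every term lies in $[0,1]$. The terms for $e\in H_0$ equal $1$, and the terms for $e\notin H$ equal $0$ by (\ref{eq:cover}). Hence $|H_0|\le t\le|H|$. If $t=n$, choose $F$ with $H_0\subseteq F\subseteq H$ and $|F|=n$. If $t<n$, let $F=H_0$. In both cases $|F|\le n$. Since $F\subseteq H$, Observation~\ref{ob:chi} (ii) gives condition (i) of Lemma~\ref{lem:complete}.

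\medskip\noindent{\it Choosing the reserved sets.}
Start with $P_i=B_i\setminus F$. By (\ref{eq:cover}), an unlabeled chore $e\notin F$ lies in $H\setminus H_0$. So some agent $i$ has $0<\lambda_{ie}<1$, and we add $e$ to $P_i$ for one such $i$. By Observation~\ref{ob:chi} (iii), each agent receives at most one chore in this way. Now $F,P_1,\ldots,P_n$ partition $M$.

Every $e\in P_i$ has $\lambda_{ie}>0$, and hence $c_i(e)\le\tau_i$. Also, $\mathcal{C}_i$ is closed under taking subsets. By (A), $P_i$ is therefore a union of at most four sets and at most $2(7K-1)+1\le14K$ single chores, each of which costs agent $i$ at most $\tau_i$.

Condition (ii) of Lemma~\ref{lem:complete} is vacuous if $t=n$, since then $|F|=n$. If $t<n$, no chore of $F=H_0$ has a label. So $P_j\supseteq B_j$ for all $j$, and the condition follows from (B).

\medskip\noindent{\it Completing the allocation.}
Let $A$ be the allocation given by Lemma~\ref{lem:complete}. If $|A_i|\ge2$, then $A_i=P_i\cup Y_i$, and both $\tau_i$ and $c_i(Y_i)$ are at most $\min_{j\ne i}c_i(A_j)$. The parts of $P_i$, together with $Y_i$ as the fifth set, give the required decomposition. Deleting any chore from these parts shows that $A$ is ordinally $(14K+5)$-EFX; for agents with at most one chore, the condition is trivial.
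\end{proof}

Combining Theorem~\ref{thm:main} with Observation~\ref{ob:ordinal} gives Result~\ref{res:2}.

\begin{corollary}\label{cor:sub}
For any monotone cost functions $c_1,\ldots,c_n$, there exists an allocation that is $(14K+5)$-EFX simultaneously for all profiles of subadditive cost functions $c'_1,\ldots,c'_n$ in which each $c'_i$ ranks the subsets of $M$ in the same way as $c_i$.
\end{corollary}

\section{When Two Parts Suffice}\label{sec:two}
In this section, we carry the first two theorems of~\cite{KMS23} over to monotone costs. The matching arguments are theirs; only the condition under which an agent may hold a bundle changes.

\begin{theorem}\label{thm:two}
Suppose that the cost functions are monotone and that one of the following holds.
\begin{enumerate}
\item[(i)] $m\le2n$.
\item[(ii)] The chores can be numbered so that $c_i(e_1)\ge\cdots\ge c_i(e_m)$ for all $i\in[n-1]$.
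\end{enumerate}
Then there exists an ordinally $2$-EFX allocation. An ordinally $1$-EFX allocation need not exist, even when both conditions hold.
\end{theorem}
\begin{proof}
(i) If $m\le n$, give each agent at most one chore. Otherwise, let agents $1,\ldots,m-n$ in turn reserve their cheapest remaining chore. Let $P_i$ consist of the chore reserved by $i$, if any, and let $F$ be the set of the $n$ other chores. Put $\tau_i=\min_{e\in F}c_i(e)$. Then $c_i(P_i)\le\tau_i$, and Lemma~\ref{lem:complete} gives the claim with the two parts $P_i$ and $Y_i$.

(ii) Given disjoint bundles $D_1,\ldots,D_n$, say that agent $i$ {\it accepts} $D_u$ if $|D_u|\le1$ or $D_u$ is a union of two sets, each of cost at most $\min_vc_i(D_v)$. Starting from empty bundles, we insert $e_1,\ldots,e_m$ in this order and maintain that each agent holds a distinct bundle that she accepts. Let $e$ be the next chore. We use three facts.
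\begin{itemize}
\item Every agent accepts her cheapest bundle.
\item Adding $e$ to one bundle preserves the acceptance of all other bundles.
\item If $D_u$ is cheapest for an agent $i<n$, then she accepts it after $e$ is added. This is clear if $D_u=\emptyset$. Otherwise $c_i(e)\le c_i(D_u)$ by the order of insertion, and the parts are $D_u$ and $\{e\}$.
\end{itemize}
Let every agent $i<n$ point to the holder of one of her cheapest bundles. If the pointers contain a cycle, possibly a loop, give each agent on it the bundle of the agent she points to, and add $e$ to one of these bundles. Otherwise, all pointer paths end at agent $n$. Add $e$ to her bundle, and let her select a cheapest bundle in the resulting collection. If its holder is $j\ne n$, then agent $n$ takes it, and every other agent on the path from $j$ to $n$ takes the bundle of her successor. In each case, the three facts show that every agent accepts her new bundle. The final allocation is therefore ordinally $2$-EFX.

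Finally, ordinal $1$-EFX is EFX. The instance without an EFX allocation in~\cite{CS24}, which is also described in~\cite[Section~4.1]{C26}, has three agents and six chores, and the agents agree on the cost of every single chore. It satisfies both (i) and (ii).
\end{proof}

\end{document}
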